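# Exact recovery at finite degree in the deep neural-prior stochastic block model with binary weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neural-prior stochastic block model, a neural network applied to the node features determines the communities. We study this model with Gaussian features of dimension $M$ and a tanh network with $L$ hidden layers of width $M$, all of whose weights are binary, random and unknown. The average degree and the depth are fixed as $M\to\infty$, and there are $\alpha$ nodes per weight. Let $\mathcal I$ be the mutual information per node of the ordinary block model, and let $\alpha_\star=\log 2/\mathcal I$. We prove that every label and every weight can be recovered, up to symmetries, when $\alpha>(1+Ce^{-L/C})\alpha_\star$. When $\alpha<\alpha_\star$, a positive fraction of the weights cannot be recovered, and predictions for new nodes beat chance only by an amount exponentially small in $L$. The main ingredient is a rigidity theorem: two typical networks with correlated outputs share all but $O(M^2)$ of their $LM^2$ weights. Its quantitative form holds down to a single weight. The results are information-theoretic.

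## 1 Introduction

In the stochastic block model (SBM), recovering the community of every node requires degrees that grow logarithmically with the size of the graph [1]. Duranthon and Zdeborová [8] introduced the *neural-prior SBM*, where communities are the output of a neural network applied to observed node features. They analyzed its single-layer version, the GLM–SBM, by methods of statistical physics. For binary weights they predicted an unexpected phase of exact recovery at finite degree. They left the multi-layer prior with learned weights open.

This leaves two questions. Is exact recovery at finite degree peculiar to the perceptron? If it survives in a deep network, how large must the graph be?

We answer both for tanh networks with binary weights, Gaussian inputs and width equal to the input dimension. Exact recovery occurs at every depth and for every nonzero signal-to-noise ratio of the graph, with a number of nodes proportional to the number of weights. As the depth grows, the threshold converges exponentially fast to the solution of

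$$\text{information that the graph carries on i.i.d. labels}\;=\;\text{entropy of the weights}.$$

Below this point the features of a deep prior are almost useless. The deep network thus performs like Shannon's random code on the channel defined by the block model. Theorem 3 gives the precise statement.

The difficulty is to exclude very different networks that compute similar functions. A competing network may be adapted to the true one. It may use later layers to repair earlier ones, or imitate a neuron in a different layer. Theorem 2 shows that, among typical networks, none of this helps much.

Our estimator is an exhaustive search, and we make no claim about efficient algorithms.

## 2 The deep neural-prior stochastic block model

### 2.1 Definition

**Prior.** Fix $\beta>0$ and let $\varphi(t)=\tanh(\beta t)/(\mathbb E\tanh^2\beta Z)^{1/2}$, with $Z$ standard Gaussian. A network $W=(W^1,\dots,W^L,a)$ consists of $L$ matrices of size $M\times M$ and a vector $a\in\mathbb R^M$. Its $P=LM^2+M$ weights lie in $\{\pm M^{-1/2}\}$, and it computes

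$$f_W(x)=a\cdot\varphi\big(W^L\varphi(\cdots\varphi(W^1x))\big).$$

We draw $W$ uniformly. The nodes $\mu=1,\dots,N$ have independent features $F_\mu\sim\mathcal N(0,I_M)$ and labels $s_\mu=\operatorname{sign}f_W(F_\mu)$. Ties are broken by the sign of the first feature. We write $s(W')$ for the labels that a network $W'$ gives to the same features.

**Graph.** Given $s$, the edges of the graph $A$ are independent. They have probability $c_i/N$ inside a community and $c_o/N$ across, where $c_{i},c_o=c\pm\sqrt c\,\lambda$ are positive. Each label is also revealed independently with probability $\rho\in[0,1]$, and $\Xi$ denotes the revealed set. We assume $\lambda\ne0$ or $\rho>0$. The observations are $F$ and $Y=(A,\Xi,s_\Xi)$.

**Limit.** We let $M\to\infty$ with $N/(LM^2)\to\alpha\in(0,\infty)$ and all other parameters fixed.

**Symmetries.** Permuting the neurons of a hidden layer does not change $f_W$. Neither does negating all weights into and out of a hidden neuron. Negating $a$ exchanges the communities. Let $\mathrm d(W,W')$ be the number of weights in which $W$ and $W'$ differ, minimized over these symmetries. For $x\sim\mathcal N(0,I_M)$, put

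$$\varepsilon(W,W')=\min_\pm\ \mathbb P_x\big(\operatorname{sign}f_W(x)\neq\pm\operatorname{sign}f_{W'}(x)\big).$$

### 2.2 Related work

Perfect learning of the binary perceptron goes back to [11, 12]. Its threshold, about $1.249$ samples per weight, was established in [4]. The comparison of entropy and error used in Section 5 follows [11, 14]. The multi-layer generative priors of [3] have known weights, so only a latent vector is inferred.

For supervised learning of deep networks of width $M$, Camilli et al. [6] prove a reduction to a generalized linear model when there are $o(M^{3/2})$ samples. The closest work at the scale $M^2$ is the replica analysis of Barbier et al. [5]; see also the heuristic analysis in [18]. The former predicts that shallow layers are learned first. Beyond two hidden layers it assumes an activation with no linear Hermite component, which excludes tanh. Neither work concerns graphs or the recovery of every weight.

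Fefferman [9] and Vlačić and Bölcskei [22] identify deep networks from exact knowledge of the function. We borrow their use of the poles of tanh at one step. Fiedler et al. [10] stably recover "entangled weights" from Hessians, and the first identity in (A3) below is theirs. We know of no earlier dimension-free bound on the weights in terms of the agreement of the labels.

Amplification of *random* perturbations with depth is studied in [16, 20], whereas the perturbations here are adversarial. Our Gaussian tools come from Stein's method and second-order Poincaré inequalities [7, 19]. All-or-nothing transitions are known in sparse regression [21]. Our bound on the value of the features is a resolvability argument in the sense of [13].

## 3 Bayes-optimal estimation of communities

Let $p(Y|s)$ be the law of $Y$ given the labels. The posterior probability of $W'$ is proportional to $\Lambda(s(W'))$, where

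$$\Lambda(s')=\frac{p(Y|s')}{2^{-N}\sum_{s''}p(Y|s'')}\le 2^N .$$

We consider two overlaps. For estimated labels $\hat s\in\{\pm1\}^N$, let $q_S=|\hat s\cdot s|/N$. For an estimated classifier $\hat g:\mathbb R^M\to[-1,1]$, let $q_{\rm new}=|\mathbb E_x\,\hat g(x)\operatorname{sign}f_W(x)|$. We denote by $q^{\rm SBM}_N(\rho')$ the best expected $q_S$ without features, when labels are revealed with probability $\min(1,\rho')$.

Since $f_W$ is odd, the labels are i.i.d. uniform for every fixed $W$. So $(s,Y)$ is an ordinary SBM, independent of $W$. Define

$$\mathcal I=\lim_{N\to\infty}\frac1N I(s;Y),\qquad \alpha_\star=\frac{\log2}{\mathcal I}\ \ge1 .$$

The results of [2, 23] express this limit as an integral of entropies on a tree. We use only convergence, so one may equally work along a convergent subsequence. Appendix D proves the following properties of the channel.

**Lemma 1.** *There is $b=b(c_i,c_o,\rho)>0$ such that, for every $W'$, with $s'=s(W')$ and $\varepsilon=\varepsilon(W,W')$:*

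- *(a) $\mathcal I\ge b/2$, and $N^{-1}\log\Lambda(s)\to\mathcal I$ in probability;*
- *(b) $\mathbb P(\Lambda(s')\ge\Lambda(s)\mid W)\le2e^{-bN\varepsilon}$;*
- *(c) $\mathbb E[\Lambda(s')\mid W]\le(2-2\varepsilon)^N$. This holds for any channel with input $s$.*

## 4 Rigidity of the deep prior

**Theorem 2.** *There is a constant $C_0$, depending only on $\beta$, with the following property. For each fixed $L\ge1$ there is a set of networks, called regular, that is invariant under the symmetries and has probability tending to one. For large $M$ and all regular $W,W'$, with $D=\mathrm d(W,W')/M^2$,*

$$1-2\varepsilon(W,W')\le e^{-D/C_0}+o(1),\tag{1}$$

$$\varepsilon(W,W')\ge \min(1,D)^{2/3}/C_0.\tag{2}$$

*The term $o(1)$ is uniform in $W$ and $W'$.*

Regularity is a property of each network separately, so $W'$ may depend on $W$ in any way. By (1), two regular networks that agree on 51% of inputs differ in $O(M^2)$ weights, with a constant independent of the depth. Inequality (2) has no additive error, and this is what makes recovery exact.

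The proof has three parts.

- Appendix A expresses the correlation between two neurons through the correlations between the neurons below them.
- Appendix B deduces that mismatches grow from layer to layer, which gives (1).
- Appendix C treats nearly equal networks. Along a suitable line in input space, all neurons up to a given layer except one are polynomials to very high precision. High derivatives along that line isolate the remaining neuron.

## 5 Phase transition to exact recovery

### 5.1 The threshold

**Theorem 3.** *Consider the model of Section 2.1. There are constants $C$ and $C_\eta$, depending only on $\beta,c_i,c_o,\rho$ and, for the latter, on $\eta$, such that the following holds for every $L\ge1$.*

*(a) If $\alpha>(1+Ce^{-L/C})\alpha_\star$, some estimator satisfies $\mathrm d(\hat W,W)=0$, and hence $q_S=1$, with probability tending to one.*

*(b) Let $\alpha\le(1-\eta)\alpha_\star$ with $\eta\in(0,1)$. Every estimator of the weights satisfies $\mathrm d(\hat W,W)\ge LM^2/C_\eta$ with probability tending to one. Every estimator of the classifier or of the labels satisfies*

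$$\mathbb E\,q_{\rm new}\le e^{-L/C_\eta}+o(1),\qquad \mathbb E\,q_S\le q^{\rm SBM}_N(\rho+\eta)+C_\eta e^{-L/C_\eta}+o(1).$$

**Below the detectability threshold.** Let $\rho=0$ and $0<|\lambda|<1$. The second-moment bound of [17] gives

$$\alpha_\star=\frac{4\log2}{c_i\log(c_i/c)+c_o\log(c_o/c)} .$$

Moreover $\limsup_Nq_N^{\rm SBM}(\eta)\to0$ as $\eta\to0$ [15]. Letting $M\to\infty$ and then $L\to\infty$, the optimal overlap therefore jumps from $0$ to $1$ at $\alpha_\star$. For $c=5$ and $\lambda=1/2$ the jump is at about $11$ nodes per weight.

**Supervised learning.** For $\rho=1$ we have $\alpha_\star=1$. At large depth the network is determined by essentially one labelled example per weight, and it cannot be predicted from fewer.

### 5.2 Exact recovery above the threshold

Let $\hat W$ maximize $\Lambda(s(W'))$ over regular $W'$, and condition on a regular $W$. We show that with high probability every regular $W'$ with $\mathrm d(W,W')>0$ has smaller likelihood than $W$.

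*Nearby networks.* The networks at distance $k=DM^2$ compute at most $2\binom Pk$ functions. By Lemma 1(b) and (2), the probability that a regular one is at least as likely as $W$ is at most

$$4\exp\Big(M^2D\log\frac{6L}{D}-\frac{bN}{C_0}\min(1,D)^{2/3}\Big).\tag{3}$$

For $D\le1$ we have $D\log(6L/D)\le D^{2/3}(2+\log6L)$. For $1\le D\le\zeta L$, with $\zeta<1$, it is at most $\zeta L\log(6/\zeta)$. Also $N\ge LM^2$ for large $M$.

Hence there are $\zeta$ and $L_0$ such that, for $L\ge L_0$ and $D\le\zeta L$, the first term in the exponent is at most half of the second. The sum of (3) over $1\le k\le\zeta LM^2$ is then $e^{-\Omega(M^{2/3})}$.

*Distant networks.* By (1) and Lemma 1(c), the sum of $\Lambda(s(W'))$ over regular $W'$ with $D>\zeta L$ has mean at most $2^P\exp(Ne^{-\zeta L/C_0}+o(N))$. This is exponentially smaller than $\Lambda(s)=e^{N\mathcal I+o(N)}$ provided that

$$\alpha\,(\mathcal I-e^{-\zeta L/C_0})>\log2 .$$

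After increasing $L_0$, this proves (a) for $L\ge L_0$. For $L<L_0$, a large $C$ makes $\alpha$ so large that (3) handles all distances. ∎

### 5.3 Below the threshold

We give the estimator more information. Let $\tau=\eta/(2\alpha_\star)$ and $n=\lfloor\tau N\rfloor$. Draw independent uniform nodes $\mu_1,\dots,\mu_n$. Let $Y_j$ consist of $Y$ and the first $j$ of these nodes with their labels, and define $\Lambda^+$ from $Y_n$ as before. The extra labels take at most $2^n$ values. So with high probability

$$\Lambda^+(s)\le N2^n\Lambda(s)\le2^{(1-\eta/2+o(1))P}.\tag{4}$$

*Weights.* Let $\zeta<1/2$ have binary entropy $\eta/4$ bits. There are $2^{o(P)}$ symmetries, so a $\mathrm d$-ball of radius $\zeta P$ has prior mass at most $2^{-(1-\eta/4-o(1))P}$.

The density of the true law of $(W,F,Y_n)$, relative to the law under which $Y_n$ is independent of $(W,F)$, is $\Lambda^+(s)$. By (4), every randomized estimator based on $(F,Y_n)$ satisfies

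$$\mathbb P\big(\mathrm d(\hat W,W)\le\zeta P\big)\le o(1)+2^{-(\eta/4-o(1))P}.$$

*New nodes.* Apply this bound to a posterior sample $W'$. Its marginal law is uniform, so it is regular with high probability. By (1), with high probability

$$1-2\varepsilon(W,W')\le\delta:=e^{-\zeta L/C_0}+o(1).\tag{5}$$

The posterior mean of $q_{\rm new}^2$ is at most the norm of the posterior second-moment operator of $\operatorname{sign}f_W\in L^2$. Bounding this by the Hilbert–Schmidt norm gives

$$\mathbb Eq_{\rm new}^2\le\big(\mathbb E(1-2\varepsilon(W,W'))^2\big)^{1/2}\le\delta+o(1).$$

*Nodes of the graph.* We have $I(F;Y_n)=\mathbb E\log\big(2^{-P}\sum_{W'}\Lambda^+(s(W'))\big)$. With high probability, the networks satisfying (5) carry at least half of this average. By Lemma 1(c), their contribution has mean at most $e^{N\delta}$. As $\Lambda^+\le2^N$, we obtain $I(F;Y_n)\le\delta N+o(N)$.

By the chain rule, some $j>n/2$ satisfies $I(F;s_{\mu_j}\mid Y_{j-1},\mu_j)\le2\delta/\tau+o(1)$. By Pinsker's inequality, adding $F$ to $Y_{j-1}$ improves the best correlation with the label of a uniform node by at most $2\sqrt{\delta/\tau}+o(1)$.

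With $F$, this correlation is at least $\mathbb Eq_S-o(1)$, because the sampled labels estimate $\hat s\cdot s/N$ and so fix the global sign. Without $F$, it is at most $q_N^{\rm SBM}(\rho+\eta)+o(1)$. Indeed $\tau\le\eta/2$, so $Y_{j-1}$ can with high probability be simulated from that model. This proves (b). ∎

## 6 Conclusions

Exact recovery at finite degree persists for binary tanh priors of any depth. At large depth its threshold depends on the graph only through the mutual information of the ordinary SBM.

At fixed depth we locate the threshold for the weights in a window of relative width $Ce^{-L/C}$, and we do not determine it exactly. Whether an efficient algorithm achieves exact recovery with $O(M^2)$ nodes remains open. The model therefore provides a benchmark for graph neural networks on which perfect accuracy is provably attainable.

## Appendix A. Gaussian calculus for regular networks

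### A.1 Conventions

In Appendices A–C, $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $x\sim\mathcal N(0,I_M)$ and auxiliary variables, with the weights fixed. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $|\cdot|_\infty$ for the largest entry in absolute value. Constants $C$ depend only on $\beta$. Constants $C_L$ may also depend on $L$ and other fixed parameters.

We write $X\prec\Psi$, or $X=O_\prec(\Psi)$, if for all $p$ and $\epsilon>0$ we have $\||X|\|_p\le M^\epsilon\Psi$ for large $M$, uniformly over indices and regular networks. This relation is stable under products and under maxima over polynomially many indices. It implies $|X|\le M^\epsilon\Psi$ *with overwhelming probability*, meaning that the failure probability is smaller than any power of $1/M$.

We often use the Poincaré inequality $\|G-\mathbb EG\|_p\le C_p\||\nabla G|\|_p$.

Let $x_\sigma=\sigma x+\sqrt{1-\sigma^2}\,\tilde x$, where $\tilde x$ is an independent copy of $x$ and $\sigma$ is uniform on $[0,1]$. Put $U_G(x)=\mathbb E[\nabla G(x_\sigma)\mid x]$. The Gaussian covariance identity reads $\operatorname{Cov}(G,H)=\mathbb E[U_G\cdot\nabla H]$.

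Call $G$ *flat* if $G\prec1$, $\nabla G\prec1$ and $|\nabla^2G|_{\rm op}\prec M^{-1/2}$. For flat $G$ and $H$, Poincaré gives

$$U_G\cdot\nabla H=\operatorname{Cov}(G,H)+O_\prec(M^{-1/2}).\tag{A1}$$

Let $\mathbf G$ be a vector of finitely many flat functions, and let $\tilde{\mathbf G}$ be Gaussian with the same mean and covariance. If $|\nabla^2\Phi(y)|\le R(1+|y|)$, then

$$\mathbb E\Phi(\mathbf G)=\mathbb E\Phi(\tilde{\mathbf G})+O_\prec(RM^{-1/2}).\tag{A2}$$

Indeed, the derivative along the usual Gaussian interpolation is $\frac12\sum_{ij}\mathbb E[\partial_{ij}\Phi\,(U_{G_i}\cdot\nabla G_j-\operatorname{Cov}(G_i,G_j))]$.

### A.2 Regular networks

Letters $I,J,K$ denote neurons, and $\ell(I)$ is the layer of $I$. The inputs form layer $0$. The output $\mathsf o$ forms layer $L+1$, with $W^{L+1}=a^\top$. Unless specified otherwise, sums run over hidden neurons.

Let $h^0=x$ and $h^\ell=\varphi(z^\ell)$. A neuron in layer $\ell\ge1$ has weight vector $w_I$, preactivation $z_I=w_I\cdot h^{\ell-1}$ and gradient $v_I=\nabla z_I$. Let $\partial_K$ be the derivative with respect to an additive perturbation of $h_K$, and set $\gamma_{IK}=\partial_Kz_I$. As functions of $x$, $z_I$ is odd and $\gamma_{IK}$ is even.

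Write $\varphi(t)=\kappa t+\nu\psi(t)$, where $\kappa,\nu>0$ and $\kappa^2+\nu^2=1$. Here $\psi$ has unit Gaussian norm and only odd Hermite degrees $\ge3$. For $\ell(I)=\ell>m=\ell(K)$ let

$$\Gamma_{IK}=\kappa^{\ell-m-1}(W^\ell\cdots W^{m+1})_{IK},$$

and let $\Gamma_{IK}=0$ otherwise. Put $u_I=(\Gamma_{IK})_{\ell(K)=0}$, and $B_{IK}=\nu\Gamma_{IK}$ for hidden $K$. We then have the exact expansion

$$z_I=u_I\cdot x+\sum_KB_{IK}\psi(z_K).$$

The chain rule gives

$$\nabla^2z_I=\sum_J\gamma_{IJ}\varphi''(z_J)v_Jv_J^\top,\qquad \nabla\gamma_{IK}=\sum_J\gamma_{IJ}\varphi''(z_J)\gamma_{JK}v_J,\tag{A3}$$

$$\nabla^3z_I(p,p,p)=\sum_K\gamma_{IK}\varphi'''(z_K)(v_K\cdot p)^3+3\sum_K(p\cdot\nabla\gamma_{IK})\varphi''(z_K)(v_K\cdot p)^2.\tag{A4}$$

Call a family of vectors *Bessel* if its Gram matrix has operator norm at most $C_L$. By Schur's product theorem, termwise tensor products of Bessel families are Bessel.

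**Lemma 4.** *Suppose that all $|W^\ell|_{\rm op}\le3$. Then $|\gamma|_{\rm op}\le C_L$, and for each $n\ge1$ the family $(\nabla^nz_I(x))_I$ is Bessel, uniformly in $x$. Moreover $\|\sum y_Iz_I\|_p\le C_L|y|$. The last two statements also hold for $\varphi(z_I)$ and $\psi(z_I)$.*

*Proof.* The blocks of $\gamma$ are products of bounded matrices. For the derivatives, induct on the layer. By Faà di Bruno's formula, $\nabla^n\varphi(z_I)$ is a finite sum of tensor products of derivatives of $z_I$, with bounded coefficients. Multiplication by $W^\ell$ preserves the Bessel property. The moment bound follows from oddness and Poincaré. ∎

**Lemma 5.** *There are symmetry-invariant sets of networks, of probability tending to one, on which all $|W^\ell|_{\rm op}\le3$ and the following hold. These are the regular networks.*

- *(i) The functions $z_I$ and $\sqrt M\gamma_{IK}$ are flat.*
- *(ii) $\|z_I\|_2^2=1+O_\prec(M^{-1/2})$ and $\mathbb E\gamma_{IK}=\Gamma_{IK}+O_\prec(M^{-1})$. In particular $B_{IK}\prec M^{-1/2}$.*
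- *(iii) If $K\ne I$ and $1\le\ell(K)\le\ell(I)$, then $\langle z_I,z_K\rangle$, $\ (\mathbb Ev_I)\cdot v_K$, $\ v_I(x)\cdot v_K(x_\sigma)$ and $U_{z_I}(x)\cdot v_K(x_\sigma)$ are all $O_\prec(M^{-1/2})$.*
- *(iv) Each row $y$ of a product $W^\ell\cdots W^{m+1}$ has $|y|^2=1+O_\prec(M^{-1/2})$ and $\sum_K y_K^4\le4/M$. The first estimate also holds for columns when $\ell\le L$.*

*Proof.* The operator norm bound is standard. For a fixed unit vector $y$, the entries of $W^\ell y$, or of $W^{\ell\top}y$, are independent and subgaussian. They have variance $1/M$ and fourth moment at most $3/M^2$. Successive multiplication gives (iv).

Suppose a random vector $y$ does not depend on $w_I$. By the Khintchine and Markov inequalities,

$$\|w_I\cdot y\|_p\le M^{\epsilon-1/2}\||y|\|_p\tag{A5}$$

outside a set of weights of probability $C_pM^{-\epsilon p}$. We use (A5) for polynomially many vectors, listed below. A union bound, with $\epsilon\to0$ and $p\to\infty$ slowly, gives all these estimates on one set. All the conclusions are invariant under the symmetries, so we may take the orbit of that set.

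Each quantity in (iii), and also $\gamma_{IK}$, has the form $w_I\cdot y$ with $y$ independent of $w_I$ and $|y|\le C_L$. This proves (iii) and $\gamma_{IK}\prec M^{-1/2}$.

By (A3), $z_I$ is flat. Also by (A3), the matrices with rows $(\nabla\gamma_{IK})_K$, for fixed $I$, and $(\nabla\gamma_{IK})_I$, for fixed $K$, have operator norm $O_\prec(M^{-1/2})$. The chain rule gives

$$|\partial_K\partial_Jh^{\ell}|\le C_L\Big(\sum_{J'}\gamma_{J'K}^2\gamma_{J'J}^2\Big)^{1/2}\prec M^{-1/2}.$$

Hence $\partial_K\gamma_{IJ}\prec M^{-1}$ by (A5). Applying $\partial_K$ to the first identity of (A3) now gives $|\nabla^2\gamma_{IK}|_{\rm op}\prec M^{-1}$. This proves (i).

For (ii), induct on $\ell=\ell(I)$. By the Hanson–Wright inequality, which we include in the definition of the set, $\|z_I\|_2^2=M^{-1}\mathbb E|h^{\ell-1}|^2+O_\prec(M^{-1/2})$. Then (A2) evaluates the right side.

If $\ell(K)=\ell-1$, then $\gamma_{IK}=\Gamma_{IK}$. Otherwise take $J$ in layer $\ell-1$. By parity, $z_J$ and $\gamma_{JK}$ are uncorrelated. So (A2) and induction give $\mathbb E[\varphi'(z_J)\gamma_{JK}]-\kappa\Gamma_{JK}\prec M^{-1}$. Apply (A5) to this vector of errors. ∎

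### A.3 One neuron against another network

From now on $W$ and $W'$ are regular, and primes on network quantities refer to $W'$. Let $Q_{IJ}$ be the correlation coefficient of $z_I$ and $z'_J$. By Lemma 4, the rows and columns of $Q$ have norm at most $C_L$.

For standard Gaussians $Z,Z'$ with correlation $q$, let $\Theta(q)=\mathbb E\psi(Z)\psi(Z')$. Then $0\le\Theta(q)/q^3\le1$. We also write $\Theta$ for the matrix $(\Theta(Q_{IJ}))$ indexed by hidden neurons.

**Lemma 6.** *For hidden $I$, and $J$ hidden or the output,*

$$\langle\psi(z_I),z'_J\rangle=(\Theta B'_J)_I+O_\prec\big(M^{-1}+M^{-1/2}|Q_{IJ}|\big).$$

*Proof.* Put $U=U_{z_I}$, $\partial=U\cdot\nabla$ and $\xi=\partial z_I-1$. We first show that

$$\xi\prec M^{-1/2},\qquad\partial U\prec M^{-1/2},\qquad \partial^2U\prec M^{-1},\qquad\partial\xi\prec M^{-1}.\tag{A6}$$

The first two bounds follow from (A1) and flatness.

Let $p,p'$ be bounded vectors with $v_K\cdot p,\ v_K\cdot p'\prec M^{-1/2}$ for all hidden $K$ below $I$. Polarize (A4) and use Cauchy–Schwarz with the operator bounds on $(v_K)_K$ and $(\nabla\gamma_{IK})_K$. This gives $|\nabla^3z_I(p,p',\cdot)|\prec M^{-1}$. By Lemma 5(iii), the bound applies at $x_\sigma$ with $p,p'\in\{U(x),v_I(x)\}$. By (A1), it also applies at $x$ with $p=p'=U(x)$.

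Since $\nabla^2U=\mathbb E[\sigma^2\nabla^3z_I(x_\sigma)\mid x]$, we get $\partial^2U=\nabla^2U(U,U)+\nabla U\,\partial U\prec M^{-1}$. Next, $\partial\xi=\nabla^2z_I(U,U)+\nabla U(U,v_I)$ is odd. Its gradient consists of the third derivatives just bounded and of products of two Hessians. Poincaré completes (A6).

For a Gaussian-centered function $\chi$, let $S\chi(t)=\mathbb E\chi'(\sigma t+\sqrt{1-\sigma^2}Z)$. Then $tS\chi-(S\chi)'=\chi$, and $S$ maps the Hermite polynomial $\mathrm{He}_n$ to $\mathrm{He}_{n-1}$. The covariance identity yields

$$\mathbb E[\chi(z_I)H]=\mathbb E[S\chi(z_I)\,\partial H]+\mathbb E[(S\chi)'(z_I)\,\xi H].\tag{A7}$$

Let $\psi_j=S^j\psi$ for $j=1,2,3$. These functions are bounded, with bounded derivatives. Put $G=z'_J$. Three applications of (A7) give

$$\mathbb E[\psi G]=\mathbb E[\psi_3\,\partial^3G]+\mathbb E[\psi_3'\,\xi\,\partial^2G]+\mathbb E[\psi_2'\,\xi\,\partial G]+\mathbb E[\psi_1'\,\xi G],$$

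with all one-variable functions evaluated at $z_I$.

We have $\partial^2G\prec M^{-1/2}$ and $\partial G\prec|Q_{IJ}|+M^{-1/2}$. So the second and third terms are within the stated error. The function $\psi_1'$ is centered. One more use of (A7), with $H=\xi G$, shows by (A6) that the fourth term is too.

By (A6), $\partial^3G=\nabla^3G(U,U,U)+O_\prec(M^{-1})$. By (A1) and parity, $\partial\gamma'_{JK}\prec M^{-1}$ and $U\cdot v_K'=Q_{IK}+O_\prec(M^{-1/2})$. Since $\sum_K(U\cdot v'_K)^2\le C_L$, formula (A4) gives

$$\partial^3G=\sum_K\gamma'_{JK}\,\varphi'''(z'_K)\,Q_{IK}^3+O_\prec(M^{-1}).$$

Apply (A2) to $(z_I,z'_K,\sqrt M\gamma'_{JK})$, whose last component is uncorrelated with the other two. We find

$$\mathbb E[\psi_3(z_I)\varphi'''(z_K')\gamma'_{JK}]=B'_{JK}\,\mathbb E[\psi_3(Z)\psi'''(Z')]+O_\prec(M^{-1}),$$

where $Z,Z'$ have correlation $Q_{IK}$. Hermite expansion gives $Q_{IK}^3\,\mathbb E[\psi_3(Z)\psi'''(Z')]=\Theta(Q_{IK})$. Summing over $K$ finishes the proof. ∎

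Insert the expansion of $z_I$, and use $\mathbb Ev'_J=u'_J+O_\prec(M^{-1/2})$. For all non-input neurons we obtain

$$Q_{IJ}=u_I\cdot u_J'+B_I^\top\Theta B'_J+O_\prec(M^{-1/2}).\tag{A8}$$

When $W'=W$, Lemma 5(iii) shows that $\Theta$ is within $O_\prec(M^{-1/2})$ of the identity in operator norm. Therefore

$$u_I\cdot u_J+B_I\cdot B_J=\mathbf 1_{I=J}+O_\prec(M^{-1/2}).\tag{A9}$$

### A.4 An interpolation inequality

**Lemma 7.** *Suppose that $\|G\|_2\le C_L$ and that $|\nabla^nG|\le C_L$ for each fixed $n\ge1$. Put $[G]=\|G\|_1+M^{-2}$. Then $\mathbb E|\nabla^nG|\prec[G]$. Also, $X\prec\Psi$ implies $\langle G,X\rangle\prec[G]\Psi$.*

*Proof.* Fix $\epsilon>0$. Interpolation between $L^1$ and $L^2$ gives $\|G\|_p\le M^\epsilon[G]$ for some $p>1$. Hölder's inequality gives the second claim.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. By Mehler's formula, $|\nabla^nP_tG(x)|$ is at most $C_Lt^{-n/2}$ times the norm of the $n$-th Hermite projection of $\tilde x\mapsto G(e^{-t}x+\sqrt{1-e^{-2t}}\tilde x)$. By hypercontractivity this projection is bounded from $L^p$ to $L^2$. Thus $\mathbb E|\nabla^nP_tG|\le C_Lt^{-n/2}\|G\|_p$.

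Hermite expansion also gives $\||\nabla^n(1-P_t)^mG|\|_2\le C_Lt^m$. Finally, $1-(1-P_t)^m$ is a linear combination of $P_t,\dots,P_{mt}$. Take $t=M^{-\epsilon}$ and $m\ge2/\epsilon$. ∎

## Appendix B. Matching the neurons of two networks

Write $X\le_*X'$ for $X\le X'+O_\prec(M^{-1/6})$, and let $\omega=Q_{\mathsf{oo}}$.

### B.1 A quadratic form

Call a pair $(I,J)$ of hidden neurons *large* if $|Q_{IJ}|\ge M^{-1/6}$. Each neuron belongs to at most $C_LM^{1/3}$ large pairs. Any set of that many neurons of one network has a Gram matrix within $O_\prec(M^{-1/6})$ of the identity. Hence

$$R_I:=\sum_{J\text{ large}}Q_{IJ}^2\le_*1,$$

and the same holds for columns. Define the *mismatch* $t_I=(1-\sum_{J\text{ large}}Q_{IJ}^4)_+$. It satisfies

$$1-t_I\le R_I^2,\qquad 1-t_I\le_*\max_JQ_{IJ}^2.\tag{B1}$$

Call $I$ and $J$ *partners* if $|Q_{IJ}|\ge0.9$. A neuron has at most one partner. Put $(\Pi b')_I=\operatorname{sign}(Q_{IJ})b'_J$ if $I$ has partner $J$, and $(\Pi b')_I=0$ otherwise.

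Let $\mathcal E(b,b')=|b|^2+|b'|^2-2b^\top\Theta b'$. Up to an error $O_\prec(M^{-1/6})(|b|^2+|b'|^2)$,

$$\mathcal E(b,b')\ge\sum_Kt_Kb_K^2,\qquad \mathcal E(b,b')\ge\tfrac1{12}|b-\Pi b'|^2.\tag{B2}$$

The same bounds hold with the networks exchanged.

To prove (B2), note that by Schur's test the pairs that are not large contribute $O(M^{-1/6})$ to the operator norm of $\Theta$. So, up to the error, $\mathcal E$ is at least

$$\sum_K(1-R_K)b_K^2+\sum_{(K,J)\text{ large}}\big[Q_{KJ}^2(b_K^2+b_J'^2)-2\Theta_{KJ}b_Kb'_J\big].$$

Each bracket is at least $Q_{KJ}^2(1-Q_{KJ}^2)b_K^2$, which gives the first bound. Each bracket is also at least $\frac12Q_{KJ}^2(b_K-\operatorname{sign}(Q_{KJ})b'_J)^2$. A neuron without a partner has $t_K\ge1/6$. Averaging the two resulting inequalities gives the second bound.

**Proposition 8.** *We have $|\omega|\le e^{-D/C}+o(1)$ and $\min(1,D)\le_*C(1-\omega^2)$. If $1-\omega^2\le1/C$, then after applying a symmetry to $W'$, every hidden $K$ satisfies*

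$$Q_{KK}\ge0.9\quad\text{or}\quad t_K\ge\nu^2/100.\tag{B3}$$

The next two subsections prove this proposition.

### B.2 Mismatch grows with depth

Put $e_I=\sum_KB_{IK}^2t_K$. For hidden $I$, let $(u',b')=\sum_{J\text{ large}}Q_{IJ}(u'_J,B'_J)$. By (A8) and (A9),

$$|u_I-u'|^2+\mathcal E(B_I,b')=1-R_I+O_\prec(M^{-1/6}).$$

So $R_I\le_*1-e_I$ by (B2). For the output, the choice $(u',b')=\omega(u'_{\mathsf o},B'_{\mathsf o})$ gives $\omega^2\le_*1-e_{\mathsf o}$ in the same way.

Let $\bar t_\ell$ be the average mismatch in layer $\ell$. Put $\bar t_0=0$ and $T=\sum_{\ell\le L}\bar t_\ell$. Define

$$\bar e_1=0,\qquad\bar e_{\ell+1}=\kappa^2\bar e_\ell+\nu^2\bar t_\ell.$$

By the column estimate in Lemma 5(iv), the average of $e_I$ over a hidden layer $\ell$ is $\bar e_\ell+O_\prec(M^{-1/2})$.

For $I$ in layer $\ell$ and hidden $K$ in layer $\ell-1$, we have $B_{IK}^2=\nu^2/M$. Thus $e_I\ge\nu^2\bar t_{\ell-1}$. Now (B1) gives $1-t_I\le_*(1-e_I)(1-\nu^2\bar t_{\ell-1})$. Averaging over $I$ and using the recursion for $\bar e$, we get

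$$\bar e_\ell\le_*\bar e_{\ell+1}\le_*\bar t_\ell,\qquad 1-\bar e_{\ell+1}\le_*(1-\bar e_\ell)(1-\nu^4\bar t_{\ell-1}).\tag{B4}$$

Consequently $1-\bar e_{L+1}\le_*e^{-\nu^4(T-\bar t_L)}$. Since $\nu^2\bar e_{L+1}\le_*\nu^2\bar t_L\le_*1-\omega^2$, it follows that

$$\min(1,T)\le_*C(1-\omega^2).\tag{B5}$$

The fourth-moment bound in Lemma 5(iv), Cauchy–Schwarz and Jensen give

$$\omega^2\le_*\kappa^{2L}+2\sum_{m=1}^L\nu^2\kappa^{2(L-m)}\sqrt{1-\bar t_m}\le2\sqrt{1-\bar e_{L+1}}.$$

Thus $\omega^4\le_*4e^{-\nu^4(T-1)}$. Using this for large $T$ and (B5) for bounded $T$, we obtain $|\omega|\le e^{-T/C}+o(1)$. It remains to prove $D\le_*CT$ and (B3).

### B.3 Partners lie in the same layer

Call a hidden neuron of $W$ *matched* if it has a partner in its own layer. Put $\epsilon_1=\nu^4/64$ and $\epsilon_0=\nu^2\epsilon_1/100$. Let $\ell^*$ be the first layer with $\bar t_\ell>\epsilon_0$, or $L+1$ if there is none.

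We claim that every unmatched $I$ in a layer $\ell<\ell^*$ has $t_I\ge\nu^2/100$. The unmatched fraction of that layer is then at most $100\bar t_\ell/\nu^2\le\epsilon_1$. We argue by induction on $\ell$. Let $J$ be a neuron of $W'$ in a hidden layer $m\neq\ell$.

- If $m<\ell$, then $B'_J$ vanishes on layer $\ell-1$. The matched neurons of that layer give $|B_I\pm\Pi B'_J|^2\ge(1-\epsilon_1)\nu^2$.
- If $m>\ell$, then $B'_J$ has norm $\nu$ on layer $m-1$. The entries of $\Pi^\top B_I$ on that layer come from unmatched neurons below $I$. By Lemma 5(iv) and Cauchy–Schwarz, their squares sum to at most $2\sqrt{\epsilon_1}=\nu^2/4$. So $|B'_J\pm\Pi^\top B_I|^2\ge\nu^2/4$.

In both cases (A8), (A9) and (B2) give $\nu^2/48\le_*2-2|Q_{IJ}|$. An unmatched $I$ therefore has $\max_J|Q_{IJ}|\le1-\nu^2/100$, and (B1) proves the claim.

Apply a symmetry to $W'$ so that $Q_{KK}\ge0.9$ for all matched $K$ below $\ell^*$. If $1-\omega^2$ is small enough, then $\ell^*=L+1$ by (B5), and (B3) follows.

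For a matched $I$ in a layer $2\le\ell<\ell^*$,

$$\tfrac1{12}|B_I-\Pi B_I'|^2\le_*2-2Q_{II}\le_*2t_I.$$

Each differing weight from a matched neuron into $I$ contributes $4\nu^2/M$ to this squared norm. In layer $1$ we use $|w_I-w'_I|^2=2-2Q_{II}$ instead. Counting unmatched rows and columns in full, the fraction of differing weights in layer $\ell$ is $\le_*C(\bar t_\ell+\bar t_{\ell-1})$.

For $\ell\ge\ell^*$, (B4) gives $\bar t_\ell\ge\nu^2\epsilon_0/2$, so the same bound is trivial. The vector $a$ contributes at most $1/M$ to $D$. Hence $D\le_*CT$, which proves Proposition 8. ∎

### B.4 Passage to labels

Apply (A2) to $(f_W,f_{W'})$, with the sign function smoothed at scale $M^{-1/6}$. This gives

$$\varepsilon=\pi^{-1}\arccos|\omega|+O_\prec(M^{-1/6}).\tag{B6}$$

Since $\frac2\pi\arcsin|\omega|\le|\omega|$, Proposition 8 proves (1). Since $\sqrt{1-\omega^2}\le\arccos|\omega|$, it also proves (2) when $D\ge M^{-1/7}$.

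## Appendix C. Analysis near exact recovery

It remains to prove (2) for $0<D<M^{-1/7}$. We may assume $\varepsilon\le M^{-1/14}$, as otherwise $\varepsilon\ge D^{1/2}$. By (B6) and Proposition 8, we can choose the symmetry so that $\omega\to1$ and (B3) holds.

Write $f=f_W$, $f'=f_{W'}$ and $\delta_K=z'_K-z_K$, and put

$$\Delta^2=|a'-a|^2+\frac1M\sum_{\ell\le L}|W'^\ell-W^\ell|^2\ \ge D\ge M^{-2}.$$

We will show that $\varepsilon>M^{-1/42}\Delta$. This suffices, because $M^{-1/42}\Delta\ge D^{1/6}D^{1/2}$.

The identity $\delta^\ell=W'^\ell(h'^{\ell-1}-h^{\ell-1})+(W'^\ell-W^\ell)h^{\ell-1}$ and Lemma 4 give

$$|\delta^\ell|\prec\sqrt M\Delta\qquad(\ell\le L).\tag{C1}$$

### C.1 From labels to real outputs

**Lemma 9.** *There is a number $q=o(1)$ such that $\|f'-(1+q)f\|_1\prec\varepsilon+M^{-1/4}\Delta$.*

*Proof.* Call two random vectors $y,y'\in\mathbb R^M$ *close* if

$$|y|_\infty+|y'|_\infty\prec M^{-1/2}\quad\text{and}\quad|y-y'|\prec M^{1/4}\Delta.$$

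Closeness is preserved by sums, and by entrywise products multiplied by $\sqrt M$. By (C1), it is preserved by entrywise multiplication by $\varphi^{(j)}(z^\ell)$ and $\varphi^{(j)}(z'^\ell)$ respectively.

It is also preserved by $(p,p')\mapsto(y,y')=(W^\ell p,W'^\ell p')$, and likewise for the transposes, provided the images satisfy the bound on $|\cdot|_\infty$. Indeed, the weights are binary, so the absolute values of the entries of $W'^\ell-W^\ell$ sum to at most $M^{3/2}\Delta^2$. Therefore

$$|y'-y|^2\le3|y'-y||p'-p|+M^{3/2}\Delta^2\,|y'-y|_\infty|p|_\infty .$$

Let $U=U_f$ and $\partial=U\cdot\nabla$. Consider the vectors

$$g^\ell=(\gamma_{\mathsf oK})_{\ell(K)=\ell},\qquad m^\ell=\partial z^\ell,\qquad n^\ell=\sqrt M\,\partial g^\ell .$$

Define their primed versions using $U'=U_{f'}$. All their entries are $O_\prec(M^{-1/2})$, by Lemma 5, (A1) and parity. With $\circ$ the entrywise product, they satisfy

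$$\begin{aligned}
g^L&=a,& g^{\ell-1}&=W^{\ell\top}(\varphi'(z^\ell)\circ g^\ell),\\
m^1&=W^1U,& m^{\ell+1}&=W^{\ell+1}(\varphi'(z^\ell)\circ m^\ell),\\
n^L&=0,& n^{\ell-1}&=W^{\ell\top}\big(\varphi'(z^\ell)\circ n^\ell+\sqrt M\varphi''(z^\ell)\circ m^\ell\circ g^\ell\big).
\end{aligned}$$

So each $g^\ell$ is close to its primed version. This includes $g^0=\nabla f$, and hence $U$, which is an average of it. The same follows for $m^\ell$, and then for $n^\ell$.

Since $n^0=\sqrt M\,\nabla^2f\,U$ and $f'$ is flat, we obtain

$$\nabla(f'-f)\prec M^{1/4}\Delta,\qquad\nabla^2(f'-f)\,U\prec M^{-1/4}\Delta.$$

Choose $q$ so that $r=f'-(1+q)f$ is orthogonal to $f$. Then $q=o(1)$ and $q\prec M^{1/4}\Delta$. We have $\mathbb E\partial r=\langle f,r\rangle=0$, and the bounds above give $\nabla\partial r\prec M^{-1/4}\Delta$. Hence $\partial r\prec M^{-1/4}\Delta$.

Put $\zeta=-r/(1+q)$, and assume $r\not\equiv0$. The labels differ exactly when $f$ lies between $0$ and $\zeta$. Let $\chi(t,\zeta)$ indicate that $t$ lies between $0$ and $\zeta$. Put $\bar\chi(\zeta)=\mathbb E_Z\chi(Z,\zeta)$ and

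$$H(t,\zeta)=e^{t^2/2}\int_t^\infty(\chi(y,\zeta)-\bar\chi(\zeta))e^{-y^2/2}\,dy .$$

Then $tH-H_t=\chi-\bar\chi$, and

$$|H_\zeta|=e^{(t^2-\zeta^2)/2}\,|\mathbf 1_{t<\zeta}-\mathbb P(Z>t)|\le1 .$$

Thus $|H|\le|\zeta|$ and $|H_t|\le\chi+(1+|t|)|\zeta|$. By analyticity, $(f,\zeta)$ almost surely avoids the points where $H$ is not differentiable. The covariance identity gives

$$\varepsilon-\mathbb E\bar\chi(\zeta)=\mathbb E[H_t\,(\partial f-1)]+\mathbb E[H_\zeta\,\partial\zeta].$$

Now $\partial f-1\prec M^{-1/2}$, $\zeta\prec1$ and $\bar\chi(\zeta)\ge\min(1,|\zeta|)/5$. Restricting to an event of overwhelming probability, we get

$$\|\zeta\|_1\prec\varepsilon+M^{-1/2}\|\zeta\|_1+M^{-1/4}\Delta.$$

The middle term is absorbed into the left side. ∎

### C.2 Descending one layer

Let $V_\ell=M^{-1}\sum_{\ell(K)=\ell}\|\delta_K\|_1^2$.

**Lemma 10.** *Fix $0<\tau\le1/20$ and put $\theta=M^{-\tau}$. Let $I$ be in layer $\ell+1\ge2$, let $|q|\le1/2$, and put $r=z'_I-(1+q)z_I$. Then*

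$$|w'_I-w_I|^2+V_\ell\prec\theta^{-3}\|r\|_1^2+\theta\Delta^2 .$$

*Proof.* Since $\Delta\ge1/M$, it suffices to prove this with $[r]$ in place of $\|r\|_1$.

Let $\mathcal B$ consist of the hidden neurons $K$ in layers $\le\ell$ with $\|\delta_K\|_2>\theta$, together with those in layer $\ell$ with $w'_{IK}\ne w_{IK}$. Put

$$\phi=\frac{|\mathcal B|}M,\qquad X=|w'_I-w_I|^2+\frac1M\sum_{K\in\mathcal B,\ \ell(K)=\ell}\|\delta_K\|_2^2 .$$

By (C1), $\phi\prec\theta^{-2}\Delta^2+X$.

**Step 1: neurons in $\mathcal B$.** Let $b$ and $b'$ be the restrictions to $\mathcal B$ of $(1+q)B_I$ and $B'_I$. Their squared norms are $O_\prec(\phi)$.

By (B1) and (B3), $\|\delta_K\|_2^2\le_*Ct_K$. If $w'_{IK}\neq w_{IK}$, then either $t_K\ge\nu^2/100$ or $(b-\Pi b')_K^2\ge\nu^2/M$. So (B2) gives

$$X\le C\,\mathcal E(b,b')+O_\prec(M^{-1/6}\phi).$$

Test $r$ against $G=\sum_{K\in\mathcal B}\big(b'_K\psi(z'_K)-b_K\psi(z_K)\big)$. Lemma 4 gives $G\prec\sqrt\phi$, so $\langle G,r\rangle\prec\sqrt\phi\,[r]$ by Lemma 7.

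Now apply Lemma 6 to the four ordered pairs formed from $W$ and $W'$. It shows that $\langle G,r\rangle$ equals $\mathcal E(b,b')$ plus two kinds of terms.

- The first are the errors of that lemma. For $K\in\mathcal B$ we have $|Q_{KI}|\prec M^{-1/2}+|\langle z_K,r\rangle|$. Lemmas 4 and 7 give $\sum_K\langle z_K,r\rangle^2\prec[r]^2$. The same holds with the networks exchanged. So these errors total $O_\prec(M^{-1/2}\phi+M^{-1/2}\sqrt\phi\,[r])$.
- The second are the terms of $\Theta$ joining $K\in\mathcal B$ to $J\notin\mathcal B$ with $\ell(J)\le\ell$. Here $|Q_{KJ}|\prec M^{-1/2}+|\langle z_K,\delta_J\rangle|$ and $\sum_K|\langle z_K,\delta_J\rangle|^3\le C_L\theta\|\delta_J\|_2^2$. The same holds with the networks exchanged. By (C1), these terms total $O_\prec(M^{-1/2}\phi+\theta\Delta^2)$.

Since $M^{-1/6}\le\theta^3$ and $\sqrt\phi\,[r]\le\theta^3\phi+\theta^{-3}[r]^2$, we conclude that

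$$X\prec\theta^{-3}[r]^2+\theta\Delta^2+\theta^3X.$$

The last term is absorbed into the left side.

**Step 2: isolating a neuron outside $\mathcal B$.** Let $K\notin\mathcal B$ be in layer $\ell$. Lemma 7 gives $\mathbb E|\nabla\delta_K|\prec\theta$. Flatness and Poincaré then give $\nabla\delta_K\prec\theta$ and $\delta_K\prec\theta$.

By Lemma 5, $|\mathbb Ev_K|\to\kappa^{\ell-1}$. Let $\partial$ now denote differentiation in the constant direction $p_K=\mathbb Ev_K/|\mathbb Ev_K|^2$. By Lemma 5(iii) and flatness, in both networks

$$\partial z_K=1+O_\prec(\theta),\qquad\partial z_J\prec\theta\quad(J\ne K,\ 1\le\ell(J)\le\ell).$$

For $n\ge2$ and $m\le\ell$, it follows that in both networks

$$|\partial^nz^m|\prec\theta^{n/2},\qquad|\partial^nh^m|\prec\theta^{n/2},\tag{C2}$$

where the coordinate $K$ of $h^\ell$ is omitted.

To see this, induct on $m$ using Faà di Bruno's formula. An entrywise product of $n$ first derivatives has Euclidean norm $O_\prec(\theta^{n-1})$. In any other product, bound one factor of order at least two in Euclidean norm, and the other factors entrywise.

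Fix $n_0\ge 2$ with $\theta^{n_0/2}\le M^{-3}$. Put $H=\int_0^1\varphi'(z_K+y\delta_K)\,dy$. Since $w'_{IK}=w_{IK}$, for each fixed $n\ge n_0$ we have

$$\pm\sqrt M\,\partial^nr=\partial^n\big[\delta_KH-q\varphi(z_K)\big]+O_\prec(M^{-2}).$$

Moreover $\partial^iH=\varphi^{(i+1)}(z_K)+O_\prec(\theta)$, and $\partial^j\delta_K\prec M^{-3}$ for $j\ge n_0$. For any fixed $n_1$, Leibniz's rule therefore gives

$$\big(\pm\sqrt M\,\partial^nr\big)_{n_0\le n\le n_1}=\big(\mathsf H(z_K)+O_\prec(\theta)\big)\,(-q,\delta_K,\partial\delta_K,\dots,\partial^{n_0-1}\delta_K)^\top+O_\prec(M^{-2}).\tag{C3}$$

Here row $n$ of $\mathsf H(z)$ lists the $n$-th derivatives at $t=0$ of $\varphi(z+t)$ and of $t^j\varphi'(z+t)/j!$ for $0\le j<n_0$.

**Step 3: inverting the system.** With infinitely many rows, the columns of $\mathsf H(z)$ are independent for every real $z$. Otherwise a nontrivial combination $y\,\varphi(z+t)+R(t)\varphi'(z+t)$, with $R$ a polynomial, would be a polynomial in $t$. This is impossible, because $\varphi$ has infinitely many simple poles, and $\varphi'$ has a double pole at each of them.

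The determinant of $\mathsf H^\top\mathsf H$ is a polynomial in $\tanh\beta z$. Its zero sets in $(-1,1)$ decrease with $n_1$, are eventually finite, and have empty intersection. So for some $n_1$ it has no zero in $(-1,1)$. It vanishes to finite order at $\pm1$, and the entries of $\mathsf H$ are bounded. The least singular value of $\mathsf H(z)$ is therefore at least $e^{-C_L|z|}/C_L$.

As $z_K$ is centered and Lipschitz, $e^{C_L|z_K|}\prec1$. So for every $\epsilon>0$, with overwhelming probability, (C3) gives for all such $K$

$$|\delta_K|\le M^\epsilon\Big(\sqrt M\sum_{n=n_0}^{n_1}\big|\nabla^nr(p_K^{\otimes n})\big|+M^{-2}\Big).$$

Each family $(p_K^{\otimes n})_K$ is Bessel. Minkowski's inequality and Lemma 7 yield

$$\Big(\frac1M\sum_{K\notin\mathcal B,\ \ell(K)=\ell}\|\delta_K\|_1^2\Big)^{1/2}\prec\sum_{n=n_0}^{n_1}\mathbb E|\nabla^nr|+M^{-2}\prec[r].$$

Together with Step 1, this proves the lemma. ∎

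### C.3 End of the proof of Theorem 2

Suppose that $\varepsilon\le M^{-1/42}\Delta$ along a sequence of pairs with $M\to\infty$. Put $\tau_{L+1}=1/21$ and $\tau_\ell=\tau_{\ell+1}/4$.

Lemma 9 gives $\|f'-(1+q)f\|_1^2\prec M^{-\tau_{L+1}}\Delta^2$. Lemma 10 at the output, with $\tau=\tau_L$, then gives

$$|a'-a|^2+V_L\prec M^{-\tau_L}\Delta^2.$$

For $\ell=L-1,\dots,1$, average Lemma 10 over $I$ in layer $\ell+1$, with $q=0$ and $\tau=\tau_\ell$. This gives

$$M^{-1}|W'^{\ell+1}-W^{\ell+1}|^2+V_\ell\prec M^{3\tau_\ell}V_{\ell+1}+M^{-\tau_\ell}\Delta^2\prec M^{-\tau_\ell}\Delta^2 .$$

Finally, first-layer preactivations are Gaussian, so $M^{-1}|W'^1-W^1|^2=\frac\pi2V_1$. Summing over the layers gives $\Delta^2\prec M^{-\tau_1}\Delta^2$, which contradicts $\Delta>0$. ∎

## Appendix D. The graph as a channel

We prove Lemma 1. By oddness, given $(W,s,Y)$, the vector $s'$ is obtained from $s$ by independent flips. Their common probability is $\varepsilon$ or $1-\varepsilon$. Each value of $s'$ thus has probability at most $(1-\varepsilon)^N$. Since $\sum_{s'}\Lambda(s')=2^N$, part (c) follows.

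Suppose that $s$ and $s'$ differ at $n$ nodes. The Bhattacharyya coefficient satisfies

$$\sum_Y\sqrt{p(Y|s)p(Y|s')}\le(1-\rho)^n\Big(1-\frac{(\sqrt{c_i}-\sqrt{c_o})^2}{2N}\Big)^{n(N-n)}\le e^{-b_0n}+e^{-b_0(N-n)},$$

where $b_0=\rho+(\sqrt{c_i}-\sqrt{c_o})^2/4$. Its average over the binomial variable $n$ is at most $2e^{-bN\varepsilon}$, with $b=1-e^{-b_0}$. Markov's inequality gives (b).

The same average with flip probability $1/2$, together with Jensen and Cauchy–Schwarz, gives

$$e^{-I(s;Y)}\le\big(\mathbb E\Lambda(s)^{-1/2}\big)^2\le2e^{-bN/2}.$$

Hence $\mathcal I\ge b/2$.

For concentration, write $\log\Lambda(s)=N\log2-\log\sum_{s'}p(Y|s')/p(Y|s)$. Generate the edges by thresholding independent uniform variables. Let $d_\mu$ be the degree of $\mu$ at threshold $\max(c_i,c_o)/N$.

Resampling one uniform variable changes $\log\Lambda(s)$ with probability $O(1/N)$, and then by $O(1)$. Flipping one label changes a graph log-likelihood by $O(1+d_\mu)$. So resampling $s_\mu$, or the indicator of $\mu\in\Xi$, changes $\log\Lambda(s)$ by $O(1+d_\mu)$. By the Efron–Stein inequality the variance is $O(N)$, which completes (a). ∎
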